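# Which Tasks Must Be Compared? The Bayes Risk of Multi-task Semi-Supervised Learning on an Incomplete Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based multi-task learning uses one block of similarities for every pair of tasks. This article determines what the best classifier loses when some blocks are never computed. We consider large dimensional Gaussian mixtures with partial and uncertain labels, and tasks compared along an arbitrary hierarchy. We obtain the limiting Bayes risk for almost all proportions of labeled data, and the sharp threshold for learning from a vanishing proportion. The cost of a missing block is governed by a squared partial correlation, multiplied by the fraction of the space that the common neighbors of the two tasks fail to span. In particular, the block between two orthogonal tasks can be indispensable. Yet if a target task has $n_1<p$ samples in dimension $p$, dropping all blocks between sources multiplies the source sample size needed to cross the threshold by at most $p/n_1$, however many sources there are.

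## I. Introduction

Comparing two datasets takes computation, and it requires their owners to cooperate. With $T$ datasets, the number of comparisons grows as $T^2$. It is therefore useful to know which comparisons carry information.

The classifier of Léger and Couillet [1] makes this question precise. It propagates labels on a graph whose weights are the inner products between samples. The block linking Tasks $s$ and $t$ is multiplied by a coefficient $\Lambda^{st}$, chosen as the absolute correlation of the two tasks, so that blocks between orthogonal tasks are discarded. Moreover, [1] singles out one target task, but compares every source with every other source. Can a block between orthogonal tasks really be discarded? Do the sources need to be compared with each other at all?

We answer these questions for all classifiers at once, by treating the retained blocks as the only available data. Our analysis provides:

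- the Bayes risk of every task, when tasks are compared along a hierarchy;
- a necessary and sufficient condition for the missing blocks to cost nothing;
- the graph weights that replace them in the posterior distribution;
- the sharp threshold for learning from few labels, and the worst-case price of comparing the sources with the target only.

Existing Bayes risk formulas for this model assume complete data. Lelarge and Miolane [2] proved the single-task formula. Nguyen and Couillet [3] derived the multi-task formula by a cavity argument, assuming replica symmetry, and [4] treats uncertain labels for one task. Their equations are special cases of ours. General mutual information formulas for fully observed low-rank models are proved in [5], [6], and spectral thresholds for fully observed correlated views in [7], [8].

Incomplete Gram matrices have been studied from other angles. The work [9] analyzes spectral clustering when entries are deleted independently at random. The work [10] asks when a masked Wishart matrix, without signal, is close to a matrix with independent entries. To our knowledge, neither a Bayes risk nor an information-theoretic threshold was known when blocks between tasks are missing. The difficulty is that the remaining blocks are not an observation of the signal in additive Gaussian noise.

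We resolve this with the Bartlett decomposition, which is classical for Wishart laws on the graphs considered here [11]. We then use the adaptive interpolation of Barbier and Macris [12], one task at a time, in the layered spirit of [13]. The passage from entropy to risk borrows the idea of differentiating with respect to a side channel from coding theory [14].

Section II sets up the model and Section III states the main results. Section IV treats scarce labels. Section V lists what is not proved, and Section VI works out examples. All proofs are in the appendices.

We write $\mathcal D_d$ for the diagonal matrix with diagonal $d$, $\odot$ for the entrywise product, and $\mathcal Q(x)=\mathbb P(\mathcal N(0,1)>x)$. Entropies are in nats. Arrays denoted $Z$ or $z$ have independent standard Gaussian entries, and $C$ denotes constants independent of $p$.

## II. Model and assumptions

Task $t\in\{1,\dots,T\}$ has $n_t$ samples, which form the columns of $X_t\in\mathbb R^{p\times n_t}$. Their classes form the vector $u_t\in\{\pm1\}^{n_t}$.

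**Assumption 1 (Data and labels).** We have $X_t=\mu_tu_t^{\mathsf T}+Z_t$. The means are deterministic, with $\mu_s^{\mathsf T}\mu_t=M_{st}$ for a fixed matrix $M$. Each sample carries a label $\theta_{ti}\in[-1,1]$. The pairs $(u_{ti},\theta_{ti})$ are independent of each other and of the noise, $\theta_{ti}$ has a symmetric law $\pi_t$, and $\mathbb E[u_{ti}\mid\theta_{ti}]=\theta_{ti}$. Finally, $\pi_t(\{0\})>0$ and $\eta_t:=\pi_t(\{\pm1\})>0$.

Thus $\theta=0$ marks an unlabeled sample and $\theta=\pm1$ a reliable label. Other values are the uncertain labels of [1]. Since the classes are symmetric about the origin, we do not center the data.

**Assumption 2 (Growth rate).** As $p\to\infty$, $T$ is fixed and $n_t/p\to\alpha_t\in(0,\infty)$.

**Assumption 3 (Retained blocks).** The tasks are the vertices of a rooted forest. We write $s\preceq t$ if $s=t$ or $s$ is an ancestor of $t$. The learner observes the labels $\theta$ and the blocks
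$$\mathcal W=\big(X_s^{\mathsf T}X_t\big)_{s\preceq t}.$$

A chain gives the *complete graph* of [1]. The *star* has the target, Task 1, at its root and the sources as leaves, so no two sources are compared. Any single off-diagonal block can be deleted by placing its two tasks as leaves below a chain of all the others.

We number the tasks so that ancestors come first. As indices, $\prec t$, $\preceq t$, $\succ t$ and $\succeq t$ denote the corresponding sets of tasks, and $\sim t$ denotes the set of tasks comparable to $t$, including $t$.

**Definition 4.** The Bayes risk $\varepsilon_t$ is the smallest probability of misclassifying an unlabeled sample of Task $t$, over all functions of $(\mathcal W,\theta)$ and of the parameters $M$, $(\pi_s)$.

The law of $\mathcal W$ depends on the means only through $M$, so no prior on the means is needed. The risk $\varepsilon_t$ bounds from below the error of the classifier of [1] whenever $\Lambda$ vanishes on the missing blocks.

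## III. Main results

Two small-dimensional quantities are attached to a set $A$ of tasks:
$$\kappa_A=\Big(1-\sum_{a\in A}\alpha_a\Big)_+,\qquad N^A=M\,(I+\mathcal D_{\alpha\odot 1_A}M)^{-1}.$$
The first is the fraction of $\mathbb R^p$ not spanned by the samples of $A$. The second is the covariance that a vector $\mathcal N(0,M)$ retains once each coordinate $a\in A$ has been observed with noise variance $1/\alpha_a$. For a set $S$ of tasks and $d\in\mathbb R_+^T$, let
$$\psi^A_S(d)=\tfrac12\operatorname{tr}(N^A_{SS}\mathcal D_{d_S})-\tfrac12\log\det(I+N^A_{SS}\mathcal D_{d_S}),$$
with $\psi^A_\emptyset=0$. The forest enters the results through
$$\Psi(d)=\sum_{t=1}^T\Big[\kappa_{\prec t}\,\psi^{\prec t}_{\succeq t}(d)-\kappa_{\preceq t}\,\psi^{\preceq t}_{\succ t}(d)\Big].\tag{1}$$

The labels enter through a scalar problem. For one pair $(u,\theta)$ of Task $t$ and $y=\sqrt\gamma\,u+z$, set
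$$F_t(\gamma)=\mathbb E\big[\mathbb E[u\mid\theta,y]^2\big],\qquad h_t(\gamma)=H(u\mid\theta,y).$$
We will use the standard identities $h_t'=-(1-F_t)/2$ [15] and $F_t'=\mathbb E[\operatorname{Var}(u\mid\theta,y)^2]>0$. For $\gamma\in\mathbb R_+^T$, put $d_t=\alpha_tF_t(\gamma_t)$ and
$$\Phi(\gamma)=\Psi(d)+\sum_t\alpha_t\Big[h_t(\gamma_t)+\frac{\gamma_t}2\big(1-F_t(\gamma_t)\big)\Big].$$
Then
$$\partial_t\Phi=\alpha_tF_t'(\gamma_t)\,\big[\partial_t\Psi(d)-\gamma_t/2\big].\tag{2}$$
As $\nabla\Psi$ is bounded, $\Phi$ attains its maximum, and its maximizers lie in a cube that depends only on $M$ and $T$.

**Theorem 5.** Under Assumptions 1–3:

1. $\frac1pH(u\mid\mathcal W,\theta)\to\max\Phi-\Psi(\alpha)$.
2. Every maximizer of $\Phi$ satisfies
$$\gamma_t=2\,\partial_t\Psi(d),\qquad d_t=\alpha_tF_t(\gamma_t).\tag{3}$$
3. If the maximizer $\gamma$ is unique, then $\varepsilon_t\to\mathcal Q(\sqrt{\gamma_t})$ for every $t$.
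4. The maximizer is unique for Lebesgue-almost every $(\eta_1,\dots,\eta_T)$, where $\eta_t$ varies by moving mass of $\pi_t$ between $0$ and $\pm1$.

**Remark 6.** For the complete graph, (1) telescopes, and the first equation of (3) becomes that of [3]:
$$\gamma_t=\Gamma_t(d):=\big[M-M(I+\mathcal D_dM)^{-1}\big]_{tt}.$$
For the star with set of sources $S$, let $N=N^{\{1\}}_{SS}$, so that $N_{ss'}=M_{ss'}-\alpha_1M_{s1}M_{1s'}/(1+\alpha_1M_{11})$. Then $\gamma_1=\Gamma_1(d)$, and for $s\in S$,
$$\gamma_s=\Gamma_s(d)-(1-\alpha_1)_+\Big(\frac{N_{ss}}{1+d_sN_{ss}}-\big[N(I+\mathcal D_{d_S}N)^{-1}\big]_{ss}\Big).$$
The equation of the target is unchanged. The target suffers only through the $d_s$, that is, because the imperfectly labeled source samples are less well classified. Its loss is therefore specific to semi-supervised learning.

To read the theorem block by block, define a symmetric matrix $\Delta$ by $\Delta_{st}=0$ if the block $(s,t)$ is retained, and otherwise
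$$\Delta_{st}=\kappa_A\,(N^A_{st})^2,\qquad A=\{\text{common ancestors of }s\text{ and }t\}.\tag{4}$$

**Proposition 7.** If $\Delta=0$, then $\Phi$ is the same as for the complete graph. Conversely, suppose that $\Delta\ne0$, that $M$ is irreducible, and that the maximizers for the forest and for the complete graph are unique. Then *every* task has a strictly larger limiting risk than with the complete graph.

A block is thus dispensable when the common ancestors span the space, or when their data explain the correlation between the two tasks. The sufficiency of the second condition is familiar from Gaussian graphical models [16]. Orthogonality, $M_{st}=0$, is neither necessary nor sufficient.

The next result describes how to use the retained blocks. Let $P_A$ be the projector on the span of the samples of $A$. For all $s,s'$, set
$$J_{ss'}=\frac1p\sum_{a\preceq s,\ a\preceq s'}N^{\sim a}_{ss'}\;X_s^{\mathsf T}(P_{\preceq a}-P_{\prec a})X_{s'},$$
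where $N^{\sim a}$ is computed with $n_t/p$ in place of $\alpha_t$. Define
$$\widetilde{\mathbb P}(u\mid\mathcal W,\theta)\propto\prod_{t,i}(1+\theta_{ti}u_{ti})\,\exp\Big(\frac12\sum_{s,s'}u_s^{\mathsf T}J_{ss'}u_{s'}\Big).\tag{5}$$

**Proposition 8.** The matrix $J$ is a function of $\mathcal W$. At the true classes, $\log\big[\mathbb P(u\mid\mathcal W,\theta)/\widetilde{\mathbb P}(u\mid\mathcal W,\theta)\big]$ is bounded in probability.

For comparison, each of the two log-probabilities is of order $p$. In $J$, a missing block is replaced by a weighted Nyström extension [17] through the common ancestors.

## IV. Scarce labeling

We now ask when a vanishing proportion of labels suffices to beat a random guess. Let
$$K=M\odot M-\Delta,\qquad\lambda=\lambda_{\max}\big(\mathcal D_\alpha^{1/2}K\,\mathcal D_\alpha^{1/2}\big).$$

**Theorem 9.** Under Assumptions 1–3, suppose that each sample is reliably labeled with probability $\eta$ and unlabeled otherwise.

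- If $\lambda\le1$, then $\lim_{\eta\to0}\liminf_{p}\varepsilon_t=\frac12$ for every $t$.
- If $\lambda>1$, there are a task $t$ and $c>0$ such that $\limsup_p\varepsilon_t\le\frac12-c$ for every $\eta\in(0,1)$.

For the star, Proposition 7 shows that nothing is lost when $\alpha_1\ge1$. For a smaller target, the price is bounded independently of the number of tasks.

**Proposition 10.** Let $\alpha_1<1$. If $\lambda>1$ for the complete graph, then $\lambda>1$ for the star once every source size $\alpha_s$ is multiplied by $1/\alpha_1$. No smaller factor works for all $T$ and $M$.

## V. Limitations

### A. Other patterns

The smallest patterns not covered by Assumption 3 are the path and the cycle on four tasks. Since adding blocks cannot increase the risk, our results bound the risk of such patterns on both sides, but need not determine it.

### B. Algorithms and exceptional parameters

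The results are information-theoretic and take $M$ as known. We do not prove that the marginals of (5) can be computed in polynomial time. Nor do we show that the exceptional set in Theorem 5(4) is empty. Theorem 9 does not depend on this last point.

## VI. Examples

### A. A necessary block between orthogonal tasks

Take orthonormal $\mu_2,\mu_3$, and $\mu_1=(\mu_2+\mu_3)/\sqrt2$, with $\alpha_1=\frac12$ and $\alpha_2=\alpha_3=\beta$. The rule of [1] gives $\Lambda^{23}=0$, so it uses only the star. However, $N_{23}=-\frac16$ and $\Delta_{23}=\frac1{72}$. Eliminating the target by a Schur complement gives
$$\lambda>1\iff\beta\big(\tfrac32-\Delta_{23}\big)>1.$$
For $\frac23<\beta\le\frac{72}{107}$, the complete graph is above the threshold. Without the block $(2,3)$, every classifier tends to a random guess on all three tasks as $\eta\to0$. If instead $M_{23}=\frac16$, the other entries being unchanged, the sources are correlated and their block is dispensable.

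### B. A target that only serves as a relay

Take $\mu_1=0$, $\alpha_1<1$, and $T-1$ sources with the same unit mean and the same size $\beta$. Then
$$\lambda_{\rm complete}=\beta(T-1),\qquad\lambda_{\rm star}=\beta\big(1+(T-2)\alpha_1\big).\tag{6}$$
With 100 sources and $\alpha_1=0.1$, the critical size is $\beta=0.01$ for the complete graph and $\beta\approx0.092$ for the star. Isolated sources would need $\beta=1$. Even samples of pure noise thus transmit information between the tasks they are compared with.

## VII. Concluding remarks

The value of comparing two tasks depends on the tasks with which both have already been compared, through the two factors in (4). This gives two rules for building a multi-task graph:

- Blocks should be selected by partial correlation given the common neighbors, since plain correlation can mislead in both directions.
- A reference task with $p$ samples makes all comparisons between other tasks unnecessary. With $n_1<p$ samples, it costs at most a factor $p/n_1$ in source data at the threshold.

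A natural next step is to decide whether the linear propagation of [1], run with the weights $J$, reaches the threshold of Theorem 9.

## Appendix A. Proof of Proposition 7

Add a virtual vertex $0$, without data, as the parent of all roots, with the convention that $\preceq0$ is the empty set. Regrouping (1) gives
$$\Psi=\psi^\emptyset_{\{1,\dots,T\}}-\sum_{v=0}^T\kappa_{\preceq v}\,b_v,\qquad b_v=\psi^{\preceq v}_{\succ v}-\sum_{c\text{ child of }v}\psi^{\preceq v}_{\succeq c}.$$
Let $d$ have positive entries. Let $G$ be the restriction of $I+\mathcal D_d^{1/2}N^{\preceq v}\mathcal D_d^{1/2}$ to $\succ v$, and $G_c$ its restriction to $\succeq c$. Then $2b_v=\sum_c\log\det G_c-\log\det G$, and for $s\succeq c$,
$$2d_s\,\partial_sb_v=(G^{-1})_{ss}-(G_c^{-1})_{ss}.$$
By the Schur complement formula, these numbers are nonnegative, and they all vanish if and only if $G=\bigoplus_cG_c$. Moreover, $\Delta=0$ means that $G=\bigoplus_cG_c$ whenever $\kappa_{\preceq v}>0$. This proves the first claim.

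If $\Delta\neq0$, then (3) gives $\gamma_t\le\Gamma_t(d)$ for all $t$, strictly for some $t$. Let $(\bar\gamma,\bar d)$ correspond to the complete graph. More data cannot increase the risk, so $\gamma\le\bar\gamma$ and $d\le\bar d$. With $\Sigma(d)=M(I+\mathcal D_dM)^{-1}$, we have $\partial_s\Gamma_t=\Sigma_{st}^2$. Hence
$$\gamma_t\le\Gamma_t(d)\le\Gamma_t(\bar d)=\bar\gamma_t,$$
and $S=\{s:\gamma_s<\bar\gamma_s\}$ is not empty.

If $t\notin S$, then $\Gamma_t$ is constant on the segment $[d,\bar d]$, so $\Sigma_{st}(d)=0$ for all $s\in S$. Since
$$\Sigma=\mathcal D_d^{-1}-\mathcal D_d^{-1}(M+\mathcal D_d^{-1})^{-1}\mathcal D_d^{-1},$$
the matrix $M$ has no nonzero entry between $S$ and its complement. By irreducibility, $S$ contains every task. ∎

## Appendix B. Proof of Proposition 8

Here, and in the finite-$p$ formulas of Appendix E, $N^A$ is computed with the ratios $n_t/p$.

**Lemma 11.** Let $B,S$ be disjoint sets of tasks and $A\subset S$. Let $\nu=(\nu_s)_{s\in S}$ have $k$ independent rows $\mathcal N(0,N^B_{SS}/p)$, and let $Y_a=\nu_au_a^{\mathsf T}+Z_a$ for $a\in A$. Let $\Pi$ project on the column span of $Y_A$, and let $O$ be an orthonormal basis of $\ker\Pi$, chosen as a function of $Y_A$. Given $u$, the matrix $O^{\mathsf T}\nu$ is independent of $(Y_A,\Pi\nu)$ and has $(k-\sum_{a\in A}n_a)_+$ independent rows $\mathcal N(0,N^{A\cup B}_{SS}/p)$.

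*Proof.* Given $u$, the vectors $Y_au_a/n_a=\nu_a+z_a/\sqrt{n_a}$ are sufficient for $\nu$. Thus $\nu$ is its conditional mean plus a matrix with independent rows $\mathcal N(0,N^{A\cup B}_{SS}/p)$, independent of $Y_A$. The columns of the conditional mean are combinations of the $Y_au_a$, so $O^{\mathsf T}$ annihilates them. The two orthogonal components of the remainder are independent. ∎

For $s\succeq a$, let $R_{as}=X_a^{\mathsf T}(I-P_{\prec a})X_s$, and write $R_a=(R_{as})_{s\succeq a}$. The matrix $R_{as}$ is a Schur complement within the Gram matrix of the chain $\preceq s$, so it is a function of $\mathcal W$. For $s,s'\succeq a$,
$$X_s^{\mathsf T}(P_{\preceq a}-P_{\prec a})X_{s'}=R_{as}^{\mathsf T}R_{aa}^{+}R_{as'},\tag{7}$$
where $+$ denotes the pseudoinverse. Hence $J$ is a function of $\mathcal W$. If $s\preceq s'$, summing (7) over $a\preceq s$ returns $X_s^{\mathsf T}X_{s'}$. So $R=(R_a)_a$ and $\mathcal W$ determine each other.

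We compare $R$ with a *layered model*. Let $k_a=(p-\sum_{b\prec a}n_b)_+$. Independently for each $a$, draw $(\nu_{as})_{s\succeq a}$ with $k_a$ independent centered Gaussian rows, whose covariance is $N^{\prec a}/p$ restricted to $\succeq a$. Layer $a$ consists of
$$Y_{aa}=\nu_{aa}u_a^{\mathsf T}+Z_{aa},\qquad Y_{as}=\Pi_a\nu_{as}u_s^{\mathsf T}+Z_{as}\quad(s\succ a),\tag{8}$$
where $\Pi_a$ projects on the column span of $Y_{aa}$. Let $\widetilde{\mathbb P}$ be the law of $(u,\theta,R)$ when $R_{as}=Y_{aa}^{\mathsf T}Y_{as}$, and let $\mathbb P$ be its true law.

**Lemma 12.** For any sequence of events, $\widetilde{\mathbb P}(E_p)\to0$ implies $\mathbb P(E_p)\to0$.

*Proof.* This property, contiguity, is transitive and follows from a bounded Kullback–Leibler divergence. Let $\mathbb P_G$ be the law obtained when $(\mu_1,\dots,\mu_T)$ has independent rows $\mathcal N(0,M/p)$. We bound $\mathrm{KL}(\mathbb P\|\mathbb P_G)$ and $\mathrm{KL}(\mathbb P_G\|\widetilde{\mathbb P})$, conditionally on $u$.

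Let $U$ be block diagonal with blocks $u_t$, so that $\|U\|^2\le Cp$. By the Bartlett decomposition, a standard Gaussian matrix with $k$ rows and at most $T$ columns equals $VL$. Here $V$ is a uniform orthonormal frame, $L$ is upper triangular and independent of $V$, and $\mathbb E\|L-\sqrt k\,I\|_F^2\le C$.

We may take the means to be $VM^{1/2}$ under $\mathbb P$, and $VL(M/p)^{1/2}$ under $\mathbb P_G$. By convexity and data processing,
$$\mathrm{KL}(\mathbb P\|\mathbb P_G)\le\tfrac12\mathbb E\big\|(I-L/\sqrt p)M^{1/2}U^{\mathsf T}\big\|_F^2\le C.$$

By Lemma 11, and since $Y_{aa}^{\mathsf T}\Pi_a=Y_{aa}^{\mathsf T}$, each $R_a$ has the same law under $\mathbb P_G$ and $\widetilde{\mathbb P}$. Under $\widetilde{\mathbb P}$ the $R_a$ are independent. The second divergence is therefore the total correlation of $(R_a)_a$ under $\mathbb P_G$, that is, the divergence of their joint law from the product of their marginals.

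Fix a vertex $v$, possibly the virtual one, and let $O$ be an orthonormal basis of $\ker P_{\preceq v}$. By Lemma 11,
$$(O^{\mathsf T}X_s)_{s\succ v}=VL\,(N/p)^{1/2}U_{\succ v}^{\mathsf T}+Z,\tag{9}$$
where $N$ is the restriction of $N^{\preceq v}$ to $\succ v$. This array is independent of $R_v$, and it determines $(R_a)_{a\succ v}$. By the chain rule, the total correlation is thus the sum over $v$ of the total correlations between the families $R_{\succeq c}$, for $c$ a child of $v$.

Each family $R_{\succeq c}$ is a function of the Gram matrix of its own columns in (9). Given $(V,L)$, these Gram matrices are independent, with laws that do not depend on $V$. They are therefore independent given $L$, and their total correlation is at most $\sum_cI(R_{\succeq c};L)$. Revealing $V$ and the whole array (9) gives
$$I(R_{\succeq c};L)\le\tfrac12\mathbb E\big\|(L-\sqrt k\,I)(N/p)^{1/2}U_{\succ v}^{\mathsf T}\big\|_F^2\le C.\qquad∎$$

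We now compute the posterior of the layered model. If $\Pi_a$ is omitted from (8), Gaussian integration shows that the likelihood of layer $a$, as a function of $u$, is proportional to
$$\exp\Big(\frac1{2p}\sum_{s,s'\succeq a}N^{\sim a}_{ss'}\,u_s^{\mathsf T}Y_{as}^{\mathsf T}Y_{as'}u_{s'}\Big).$$
By Lemma 11, the components in $\ker\Pi_a$ contribute a separate factor, given by the same expression with $I-\Pi_a$ inserted between $Y_{as}^{\mathsf T}$ and $Y_{as'}$. Restoring $\Pi_a$ in (8) turns these components into pure noise and removes this factor. What remains involves only $Y_{as}^{\mathsf T}\Pi_aY_{as'}=R_{as}^{\mathsf T}R_{aa}^+R_{as'}$. By (7), the posterior of the layered model is exactly (5).

Finally, let $\ell$ be the log-ratio in Proposition 8. We have $\widetilde{\mathbb E}e^{\ell}\le1$ and $\mathbb Ee^{-\ell}\le1$. Markov's inequality and Lemma 12 give $\mathbb P(|\ell|>x_p)\to0$ whenever $x_p\to\infty$. ∎

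## Appendix C. Proof of Theorem 9

The matrix $K$ may have negative entries, so the Perron–Frobenius theorem does not apply. The following lemma replaces it.

**Lemma 13.** If $x^{\mathsf T}(\mathcal D_\alpha^{-1}-K)x\ge0$ for all $x\in\mathbb R_+^T$, then $\lambda\le1$.

*Proof.* We eliminate the variables in the order $1,2,\dots$. Before step $t$, write the remaining form as $\mathcal D_\alpha^{-1}-K^{(t)}$, with $K^{(1)}=K$. We show by induction that it is nonnegative on nonnegative vectors, that $K^{(t)}\ge K$ entrywise, and that for distinct $s,s'\ge t$,
$$K^{(t)}_{ss'}+\Delta_{ss'}\ge\kappa_A(N^A_{ss'})^2,\qquad A=\{a<t:\ a\prec s,\ a\prec s'\}.\tag{10}$$
For $t=1$, (10) is an equality.

Write $\kappa=\kappa_{\prec t}$ and $N=N^{\prec t}$. By (10), $K^{(t)}_{ts}\ge\kappa N_{ts}^2$ if $s\succ t$. If $s>t$ is not comparable to $t$, all their common ancestors have been eliminated, so (10) and (4) give $K^{(t)}_{ts}\ge0$.

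The pivot $c_t=\alpha_t^{-1}-K^{(t)}_{tt}$ lies in $[0,\alpha_t^{-1}]$. If $c_t=0$, testing the form on $e_t+\epsilon e_s$ shows that $K^{(t)}_{ts}=0$ for all $s>t$, and we drop the variable. Otherwise we minimize over $x_t$. The minimizer $\sum_{s>t}K^{(t)}_{ts}x_s/c_t$ is nonnegative when the other variables are, so the first property is preserved. In both cases,
$$K^{(t+1)}_{ss'}\ge K^{(t)}_{ss'}+\alpha_tK^{(t)}_{st}K^{(t)}_{ts'}\ge K^{(t)}_{ss'}.$$

This preserves (10) immediately unless $t$ is a common ancestor of $s,s'$ and $\kappa_{\preceq t}=\kappa-\alpha_t>0$. In that case, $N^{\preceq t}_{ss'}=N_{ss'}-\alpha_tN_{st}N_{ts'}/(1+\alpha_tN_{tt})$, and the Cauchy–Schwarz inequality gives
$$(\kappa-\alpha_t)(N^{\preceq t}_{ss'})^2\le(\kappa-\alpha_t)\Big(\frac1\kappa+\frac{\alpha_t}{\kappa^2}\Big)\big(\kappa N_{ss'}^2+\alpha_t\kappa^2N_{st}^2N_{ts'}^2\big)\le K^{(t+1)}_{ss'}+\Delta_{ss'}.$$
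This completes the induction. The elimination writes the original form as a sum of squares with nonnegative coefficients, so $\lambda\le1$. ∎

Let $\Phi_0$ and $F$ denote $\Phi$ and $F_t$ at $\eta=0$. Then
$$\Phi_0(\gamma)-\Phi_0(0)=\Psi(d)-\sum_t\frac{\alpha_t}2\int_0^{\gamma_t}xF'(x)\,dx.$$
We have $F(0)=0$, $F'(0)=1$, and $F'(x)<1$ for $x>0$. Thus the $t$-th term of the sum exceeds $d_t^2/(4\alpha_t)$ when $\gamma_t>0$, and is equivalent to it as $\gamma_t\to0$.

The function $r(x)=x^2/2-x+\log(1+x)$ is nonnegative and increasing on $\mathbb R_+$. Put $B^A_S=\mathcal D_{d_S}^{1/2}N^A_{SS}\mathcal D_{d_S}^{1/2}$. The coefficient of $d_sd_{s'}$ in (1) telescopes along the common ancestors of $s$ and $s'$, which gives
$$\Psi(d)=\tfrac14d^{\mathsf T}Kd-\tfrac12\sum_t\Big[\kappa_{\prec t}\operatorname{tr}r(B^{\prec t}_{\succeq t})-\kappa_{\preceq t}\operatorname{tr}r(B^{\preceq t}_{\succ t})\Big].$$
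Each bracket is $O(\|d\|^3)$. It is also nonnegative, because $\kappa_{\preceq t}\le\kappa_{\prec t}$ and $B^{\preceq t}_{\succ t}$ is dominated, in the semidefinite order, by a principal submatrix of $B^{\prec t}_{\succeq t}$. Hence, for $\gamma\ne0$,
$$\Phi_0(\gamma)-\Phi_0(0)<\tfrac14d^{\mathsf T}(K-\mathcal D_\alpha^{-1})d,$$
and the two sides differ by $o(\|d\|^2)$ near zero. If $\lambda\le1$, zero is the only maximizer of $\Phi_0$. If $\lambda>1$, Lemma 13 shows that zero is not a maximizer.

By Theorem 5(4), we can choose positive vectors $\eta^{(j)}\to0$ with unique maximizers $\gamma^{(j)}$. Along a subsequence, these converge to a maximizer $\gamma^\star$ of $\Phi_0$. Recall that adding labels cannot increase the risk.

If $\lambda\le1$, then $\gamma^\star=0$, and $\liminf_p\varepsilon_t\ge\mathcal Q\big((\gamma_t^{(j)})^{1/2}\big)$ as soon as $\eta\le\min_s\eta_s^{(j)}$. This gives the first claim. If $\lambda>1$, some $\gamma_t^\star$ is positive. Every $\eta>0$ eventually exceeds all coordinates of $\eta^{(j)}$, so $\limsup_p\varepsilon_t\le\mathcal Q(\sqrt{\gamma_t^\star})<\frac12$. ∎

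## Appendix D. Proof of Proposition 10

Let $\bar K=M\odot M$, let $S$ be the set of sources, and choose $x$ with $x^{\mathsf T}(\bar K-\mathcal D_\alpha^{-1})x>0$. If $\bar K_{11}>1/\alpha_1$, the target alone gives $\lambda>1$. Assume the contrary.

In the semidefinite order, $0\le N\le M_{SS}$, with $N$ as in Remark 6. The Schur product theorem then gives
$$\Delta_{SS}\le(1-\alpha_1)\,N\odot N\le(1-\alpha_1)\bar K_{SS}.$$
The matrix $\Delta$ does not depend on the source sizes. Let $\alpha'$ be the enlarged sizes and $x'=(\alpha_1x_1,x_S)$. Then
$$\begin{aligned}x'^{\mathsf T}(K-\mathcal D_{\alpha'}^{-1})x'&\ge\alpha_1^2(\bar K_{11}-\alpha_1^{-1})x_1^2+2\alpha_1x_1\bar K_{1S}x_S+\alpha_1x_S^{\mathsf T}(\bar K_{SS}-\mathcal D_{\alpha_S}^{-1})x_S\\&\ge\alpha_1\,x^{\mathsf T}(\bar K-\mathcal D_\alpha^{-1})x>0.\end{aligned}$$
Optimality of the factor follows from (6) as $T\to\infty$. ∎

## Appendix E. Proof of Theorem 5

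The proof uses Appendix B and has three stages:

- We introduce hybrids of the layered model and prove concentration (parts 1 and 2).
- We remove the tasks one by one, starting from the leaves, to compute the entropy (parts 3 and 4).
- We deduce the risk by perturbing the labels (part 5).

Until the end of part 4, we assume that $\sum_{b\preceq a}\alpha_b\neq1$ for every $a$. Parts 1–3 hold for arbitrary symmetric laws $\pi_t$, including complete labeling.

### 1. Hybrid models

Fix $0\le t\le T$ and nonnegative numbers $(d_s)_{s>t}$. For $a\preceq s$, set $\xi_{as}=\Pi_a\nu_{as}$ if $a\prec s$ and $a\le t$, and $\xi_{as}=\nu_{as}$ otherwise. Stack these vectors into $\xi_s=(\xi_{as})_{a\preceq s}$. The model $\mathcal M_t$ observes the labels and
$$\xi_su_s^{\mathsf T}+Z_s\quad(s\le t),\qquad\sqrt{pd_s}\,\xi_s+z_s\quad(s>t).$$
Thus $\mathcal M_T$ is the layered model. Let $\mathcal M_t'$ be $\mathcal M_t$ with $\Pi_t$ omitted.

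In any such model, let $\mathcal Z$ be the density of the observed arrays, given the labels, with respect to pure noise. Set $f=\frac1p\mathbb E\log\mathcal Z$. The model $\mathcal M_0$ is Gaussian, and
$$f(\mathcal M_0)=\sum_a\frac{k_a}p\,\psi^{\prec a}_{\succeq a}(d).\tag{11}$$
By Lemma 11, in $\mathcal M_t'$ the coordinates of the layer-$t$ vectors along $\ker\Pi_t$ are Gaussian and independent of all the other observations. Passing to $\mathcal M_t$ turns them into pure noise and changes nothing else. The chain rule for divergences gives
$$f(\mathcal M_t)=f(\mathcal M_t')-\frac{(k_t-n_t)_+}p\,\psi^{\preceq t}_{\succ t}(d).\tag{12}$$

The vectors $\xi_s$ are the same in $\mathcal M_t'$ and $\mathcal M_{t-1}$. To interpolate between these two models, replace the array of Task $t$ by
$$\sqrt\tau\,\xi_tu_t^{\mathsf T}+Z,\qquad\sqrt{px}\,\xi_t+z,\qquad\sqrt w\,u_t+z'.\tag{13}$$
Here $(u_t,\theta_t)$ is independent of $\xi_t$ and of the observations of the other tasks. Write $f(\tau,x,w)$ for the corresponding value of $f$. The point $(1,0,0)$ gives $\mathcal M_t'$, and $(0,x,0)$ gives $\mathcal M_{t-1}$ with $d_t=x$.

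**Lemma 14.** In all these models, $\operatorname{Var}\log\mathcal Z\le Cp$, uniformly for bounded parameters.

*Proof.* List the observed arrays $Y=S+Z$ layer by layer, together with the last vector of (13). Each signal $S$ has rank at most one, and the projectors in use are functions of the observations. Hence
$$\mathcal Z=\mathbb E'e^{\mathcal E},\qquad\mathcal E=\sum\Big(\operatorname{tr}S'^{\mathsf T}Y-\tfrac12\|S'\|_F^2\Big).$$
Here $S'$ is built with the observed projectors from a draw $(\nu',u')$ of the prior given $\theta$, and $\mathbb E'$ averages over this draw.

Multiplying the observations and the label of each sample by its class leaves $\mathcal Z$ unchanged. So $\mathcal Z$ is a function of the independent variables $u_{si}\theta_{si}$ and of a standard Gaussian vector $\omega$ that generates $\nu$ and the noise. We apply the Efron–Stein inequality to these variables.

Let $\mathcal Z^\circ$ be $\mathcal Z$ with one label $\theta_{si}$ replaced by $0$. Then $\mathcal Z/\mathcal Z^\circ=1+\theta_{si}m$, where $m$ is the posterior mean of $u_{si}$ without this label. Given the other observations, the label has law $(1+\theta m)\pi_s(d\theta)$. It therefore contributes at most $\max_{0\le y\le2}y\log^2y\le1$ to the variance.

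For $\omega$ we use the Gaussian Poincaré inequality. If $n_a\ge k_a$, then $\Pi_a=I$. Let
$$\rho=1+\|\nu\|_F+\|\nu'\|_F+\sum\frac{\|Z\|}{\sqrt p}+\sum_a\frac{\sqrt p}{\sigma_{\min}(Y_{aa})},$$
where the last sum is over the projectors in use with $n_a<k_a$. Differentiate in a unit direction of $\omega$. The derivative of $Y_{aa}$ has norm at most $C$, so that of $\Pi_a$ has operator norm at most $C\rho/\sqrt p$. Hence the derivatives of $S'$ and $Y$ have Frobenius norm at most $C\rho^2$, and the former has rank at most one. Since $\|S'\|_F+\|Y\|\le C\rho\sqrt p$, we get $\|\nabla_\omega\mathcal E\|\le C\rho^3\sqrt p$. These computations hold outside the set where some $Y_{aa}$ loses rank, which has codimension at least two and is avoided by almost every line.

Writing $\langle\cdot\rangle$ for the posterior average, we obtain $\mathbb E\|\nabla_\omega\log\mathcal Z\|^2\le Cp\,\mathbb E\langle\rho^6\rangle$. Under $\mathbb E\langle\cdot\rangle$, $\nu'$ has the law of $\nu$, so only the last sum in $\rho$ needs attention. Removing the direction $\nu_{aa}$ from $Y_{aa}$ leaves a standard Gaussian matrix $G$ of size $(n_a+j)\times n_a$, with $j$ of order $p$. For $j\ge4$ and $y\ge1$, such a matrix satisfies [18, Prop. 10.4]
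$$\mathbb P\Big(\sigma_{\min}(G)^{-1}\ge\frac{e\sqrt{n_a+j}}{j+1}\,y\Big)\le y^{-j}.$$
Hence $\mathbb E\langle\rho^6\rangle\le C$. ∎

### 2. Concentration of the overlap

In (13), drop the index $t$. For two independent posterior samples, set
$$q_{12}=\frac1nu^{1\mathsf T}u^2,\qquad r_{12}=\xi^{1\mathsf T}\xi^2,\qquad\bar q=\mathbb E\langle q_{12}\rangle\in[0,1].$$
We have $\mathbb E\langle r_{12}^2\rangle\le\mathbb E\|\xi\|^4\le C$. The I-MMSE relation [15] gives
$$\partial_\tau f=\frac n{2p}\mathbb E\langle q_{12}r_{12}\rangle,\qquad\partial_xf=\frac12\mathbb E\langle r_{12}\rangle,\qquad\partial_wf=\frac n{2p}\bar q.\tag{14}$$
Both $\bar q$ and $\mathbb E\langle r_{12}\rangle$ are mean squares of conditional expectations, so they are nondecreasing in $x$ and $w$. In particular, $f$ is uniformly Lipschitz, and it is convex and nondecreasing in $x$.

**Lemma 15.** For fixed $\tau$, $x$ and $L$, we have $\int_0^L\mathbb E\langle(q_{12}-\bar q)^2\rangle\,dw\to0$.

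*Proof.* Realize the last observation of (13) as $wu+B_w$, with $B$ a Brownian motion. Let $m_w$ and $V_w$ be the posterior mean and covariance of $u$. With $\widetilde B$ the innovation Brownian motion, Itô's formula gives
$$dm_w=V_w\,d\widetilde B_w,\qquad d\log\mathcal Z=m_w^{\mathsf T}d\widetilde B_w+\tfrac12\|m_w\|^2dw.\tag{15}$$
Thus $\int_0^L\mathbb E\|V_w\|_F^2\,dw\le n$. Moreover,
$$\langle q_{12}^2\rangle-\langle q_{12}\rangle^2=\frac{\|V_w\|_F^2+2m_w^{\mathsf T}V_wm_w}{n^2}\le\frac{3\|V_w\|_F}n,$$
and the integrated expectation of the right side tends to zero.

It remains to control the variance of $a_w=\langle q_{12}\rangle=\|m_w\|^2/n$. By (15) and Lemma 14, its average over $[w,w+\delta]$ has variance $O(1/(p\delta^2))$. Since $m$ is a martingale, $\mathbb E(a_{w'}-a_w)^2\le4(\bar q(w')-\bar q(w))$ for $w'\ge w$. Therefore
$$\operatorname{Var}a_w\le8\big(\bar q(w+\delta)-\bar q(w)\big)+O\big(1/(p\delta^2)\big).$$
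The integral over $[0,L]$ is at most $8\delta+o(1)$, and $\delta$ is arbitrary. ∎

### 3. Removing one task

Let $\varphi(\gamma)=\frac12\int_0^\gamma F$ and $\varphi^*(q)=\sup_{\gamma\ge0}[q\gamma/2-\varphi(\gamma)]$. The function $\varphi$ is convex. The function $\varphi^*$ is continuous on $[0,1]$, vanishes on $[0,F(0)]$, and satisfies
$$\varphi^*(F(\gamma))=h(0)-h(\gamma)-\tfrac\gamma2(1-F(\gamma)).\tag{16}$$

**Lemma 16.** If $f(0,x,0)\to g(x)$ for all $x\ge0$, then
$$f(1,0,0)\to\sup_{\gamma\ge0}\big[g(\alpha F(\gamma))-\alpha\varphi^*(F(\gamma))\big].$$

*Proof.* The limit $g$ is convex, nondecreasing and Lipschitz, and the convergence is locally uniform. The supremum therefore equals $g^\star=\max_{q\in[0,1]}[g(\alpha q)-\alpha\varphi^*(q)]$. By independence, $f(0,x,w)=f(0,x,0)+\frac np\varphi(w)$.

Fix a smooth nondecreasing $\chi:[0,1]\to\mathbb R_+$. For $v\in[0,1]$, take $\tau=1-v$ and solve
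$$\dot x=\frac np\,\bar q,\qquad\dot w=\chi(\bar q),\qquad(x(0),w(0))\in[\epsilon,2\epsilon]^2.$$
This vector field is bounded, is continuously differentiable in $(x,w)$, and has nonnegative divergence. By Liouville's formula, its flow is injective with Jacobian at least one. By (14), along the flow,
$$\frac{df}{dv}=\frac n{2p}\Big[\bar q\,\chi(\bar q)-\mathbb E\langle(q_{12}-\bar q)r_{12}\rangle\Big].$$
Integrate over $v$ and average over the initial point. The last term tends to zero, by the Cauchy–Schwarz inequality, the Jacobian bound, Lemma 15 and dominated convergence. Up to an error $O(\epsilon)+o(1)$, the number $f(1,0,0)$ is therefore the average over initial points of
$$g\Big(\alpha\int_0^1\bar q\Big)+\alpha\varphi\Big(\int_0^1\chi(\bar q)\Big)-\frac\alpha2\int_0^1\bar q\,\chi(\bar q).\tag{17}$$

*Lower bound.* Fix $q_0\in[0,1]$, and take $\chi\equiv\gamma$, where $\gamma/2$ is the right derivative of $g$ at $\alpha q_0$. By convexity, (17) is at least
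$$g(\alpha q_0)-\alpha\big[q_0\gamma/2-\varphi(\gamma)\big]\ge g(\alpha q_0)-\alpha\varphi^*(q_0).$$

*Upper bound.* The smallest maximizer of $q\gamma/2-\varphi(\gamma)$ over $\gamma\in[0,L]$ is continuous and nondecreasing in $q$. It attains $\varphi^*(q)$ up to $\frac12\int_L^\infty(1-F)=h(L)$, which tends to zero as $L\to\infty$. For any $\delta>0$, smoothing it yields an admissible $\chi$ with
$$q\chi(q)/2-\varphi(\chi(q))\ge\varphi^*(q)-\delta\qquad\text{for all }q\in[0,1].$$
By Jensen's inequality, (17) is then at most $g^\star+\alpha\delta$.

Let $p\to\infty$, then $\epsilon\to0$, then $\delta\to0$. ∎

### 4. Entropy and fixed-point equations

Start from (11) and apply Lemma 16 and (12) alternately. By induction, $f(\mathcal M_t)$ converges to
$$g_t(d_{>t})=\sup_{\gamma_1,\dots,\gamma_t}\Big[\Psi(d)-\sum_{a\le t}\alpha_a\varphi_a^*(F_a(\gamma_a))\Big]+\sum_{a>t}\kappa_{\preceq a}\psi^{\preceq a}_{\succ a}(d),\tag{18}$$
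where $d_a=\alpha_aF_a(\gamma_a)$ for $a\le t$. The induction uses the fact that the last sum in $g_{t-1}$ does not involve $d_t$.

In the layered model, let $\mathcal Z_{\rm lab}$ be the value of $\mathcal Z$ when all classes are revealed. By (18) applied to complete labeling, $\frac1p\widetilde{\mathbb E}\log\mathcal Z_{\rm lab}\to\Psi(\alpha)$. Bayes' rule reads
$$-\log\widetilde{\mathbb P}(u\mid\mathcal W,\theta)=-\log\mathbb P(u\mid\theta)+\log\mathcal Z-\log\mathcal Z_{\rm lab}.$$
Divide by $p$. By Lemma 14, the law of large numbers and (16), the result converges in $\widetilde{\mathbb P}$-probability to
$$\sum_t\alpha_th_t(0)+g_T-\Psi(\alpha)=\max\Phi-\Psi(\alpha).$$
By Lemma 12 and Proposition 8, $-\frac1p\log\mathbb P(u\mid\mathcal W,\theta)$ has the same limit in $\mathbb P$-probability. This variable is nonnegative, and it is uniformly integrable because $\mathbb E[1/\mathbb P(u\mid\mathcal W,\theta)]\le2^{\sum_tn_t}$. This proves claim 1.

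Now let $\gamma$ maximize $\Phi$. Then $(\gamma_1,\dots,\gamma_{t-1})$ attains the supremum defining $g_{t-1}(d_t,d_{>t})$. Since $g_{t-1}$ is nondecreasing in its first argument, lowering $d_t$ cannot increase $\Psi$. As $d_t\ge\alpha_t\eta_t>0$, it follows that $\partial_t\Psi(d)\ge0$. The optimality conditions for (2) now give (3), including when $\gamma_t=0$. This proves claim 2.

It remains to remove the restriction on $\alpha$. Adding $j$ samples increases $H(u\mid\mathcal W,\theta)$ by at most $j\log2$. Comparing with the sizes $(1\pm\delta)\alpha$, and using the continuity of the formula, extends claim 1 to all $\alpha$. The monotonicity of the expression (18) also passes to the limit, which extends claim 2.

### 5. Computation of the risk

Fix $t$. Let $m$ be the posterior mean of $u_{t1}$ given $\mathcal W$ and all labels except $\theta_{t1}$, so that $\varepsilon_t=\frac12\mathbb E(1-|m|)$. Let $\mathsf H(x)$ be the entropy of a sign with mean $x$. For $b\in[0,1]$, put $\sigma_b=\frac12(\delta_b+\delta_{-b})$. Given the other observations, a label of law $\sigma_b$ carries the information
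$$G_p(b)=\mathbb E\,\mathsf H(bm)-\mathsf H(b)$$
about $u_{t1}$. By concavity of $\mathsf H$, this quantity can only decrease when the other labels become more informative.

For small $\epsilon,\epsilon'\ge0$, let $\mathcal H_p(\epsilon,\epsilon')$ be the value of $\frac1pH(u\mid\mathcal W,\theta)$ when $\pi_t$ is replaced by
$$\pi_t+\epsilon(\sigma_b-\sigma_0)-\epsilon'(\sigma_1-\sigma_0).$$
The entropy is linear in the law of each individual label. By the chain rule, $\partial_\epsilon\mathcal H_p=-\frac{n_t}pG_p(b)$, evaluated at the perturbed law. For $0\le v\le\epsilon$, the labels at $(v,0)$ are more informative than the original ones, while those at $(v,\epsilon)$ are obtained by degrading reliable labels. Hence, with $G_p$ evaluated at the original law,
$$\mathcal H_p(0,0)-\mathcal H_p(\epsilon,0)\le\epsilon\frac{n_t}pG_p(b)\le\mathcal H_p(0,\epsilon)-\mathcal H_p(\epsilon,\epsilon).\tag{19}$$

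For a maximizer $\gamma$, set $m^\star=\tanh(\gamma_t+\sqrt{\gamma_t}z)$ and $G(b)=\mathbb E\,\mathsf H(bm^\star)-\mathsf H(b)$. Both $F_t$ and $h_t$ are linear in $\pi_t$. By (3), the variation of $F_t$ does not affect $\Phi$ to first order. At $\gamma$, we therefore have
$$\partial_\epsilon\Phi=-\alpha_tG(b),\qquad\partial_{\epsilon'}\Phi=\alpha_tG(1).\tag{20}$$
If the maximizer is unique, the envelope theorem and claim 1 give
$$\lim_p\mathcal H_p(\epsilon,\epsilon')=\lim_p\mathcal H_p(0,0)-\epsilon\alpha_tG(b)+\epsilon'\alpha_tG(1)+o(\epsilon+\epsilon').$$
With (19), this yields $G_p(b)\to G(b)$ for every $b\in[0,1]$. Since
$$\mathsf H(x)=\log2-\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},$$
every subsequential limit law of $m^2$ has the same moments as $(m^\star)^2$. Thus $|m|$ converges in law to $|m^\star|$, and
$$\varepsilon_t\to\tfrac12\mathbb E(1-|m^\star|)=\mathcal Q(\sqrt{\gamma_t}).$$
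This is claim 3.

Finally, $\max\Phi$ is locally Lipschitz in $(\eta_1,\dots,\eta_T)$, hence differentiable almost everywhere. At a point of differentiability, (20) shows that every maximizer satisfies $\partial_{\eta_t}\max\Phi=-\alpha_t\mathbb E\,\mathsf H(m^\star)$. The right side is strictly monotone in $\gamma_t$, so it determines $\gamma_t$. This proves claim 4. ∎

## References

[1] V. Léger and R. Couillet, "A large dimensional analysis of multi-task semi-supervised learning," arXiv:2402.13646, 2024.

[2] M. Lelarge and L. Miolane, "Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting," arXiv:1907.03792, 2019.

[3] M.-T. Nguyen and R. Couillet, "Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture," *AISTATS*, 2023, arXiv:2303.02048.

[4] V. Léger and R. Couillet, "Asymptotic Bayes risk of semi-supervised learning with uncertain labeling," arXiv:2403.17767, 2024.

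[5] G. Reeves, "Information-theoretic limits for the matrix tensor product," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[6] H.-B. Chen, J.-C. Mourrat and J. Xia, "Statistical inference of finite-rank tensors," *Ann. H. Lebesgue*, 2022.

[7] H. Du, H. Hu and S. Lepsveridze, "Optimal spectral algorithms for correlated two-view models in high dimensions," arXiv:2605.19364, 2026.

[8] X. Yang, S. Sen and Y. M. Lu, "Sharp spectral thresholds for multi-view spiked Wigner models," arXiv:2605.19894, 2026.

[9] R. Couillet, F. Chatelain and N. Le Bihan, "Two-way kernel matrix puncturing: towards resource-efficient PCA and spectral clustering," arXiv:2102.12293, 2021.

[10] M. Brennan, G. Bresler and B. Huang, "De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions," arXiv:2103.14011, 2021.

[11] G. Letac and H. Massam, "Wishart distributions for decomposable graphs," *Ann. Statist.*, 2007.

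[12] J. Barbier and N. Macris, "The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, 2019.

[13] J. Barbier, N. Macris and L. Miolane, "The layered structure of tensor estimation and its mutual information," *Allerton Conference*, 2017.

[14] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, 2009.

[15] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[16] A. P. Dempster, "Covariance selection," *Biometrics*, 1972.

[17] C. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," *Advances in Neural Information Processing Systems 13*, 2001.

[18] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, 2011.
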